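# FINITE-BUDGET CONFIDENCE INTERVALS FOR VALUE-AT-RISK VIA AUDITED NESTED SIMULATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Zhu, Liu, and Kuang (2025) constructed a nested simulation confidence interval (CI) for Value-at-Risk (VaR) and proved asymptotic coverage for normal inner samples and a continuous loss distribution. We construct a CI with coverage at least $1-\alpha$ at every budget $\Gamma$ and for every loss distribution. Normality is weakened to a known bound, below one, on the probability that an inner sample mean falls on the wrong side of the VaR. The procedure may use any ranking of the scenarios, such as that of a metamodel, and remains valid if the ranking is wrong. Suppose also that the wrong-side bound and two-sided density bounds hold near the VaR, and that the inner variance satisfies a growth condition. For fixed $\alpha$, the width is then $O(\Gamma^{-1/2}\log(e+\eta\sqrt\Gamma))$ with probability at least $1-\alpha$, where $\eta\in[0,1]$ is the unknown ranking error. An accurate ranking thus gives the canonical rate $\Gamma^{-1/2}$. For $\alpha\le 1/10$, we prove a minimax lower bound of the same order in $\Gamma$, $\alpha$, and $\eta$ for adaptive procedures that use independent scenarios and independent inner samples.

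## 1 INTRODUCTION

The VaR of a portfolio is a quantile of its loss at a future date. When the portfolio has to be revalued by Monte Carlo, the loss is a conditional expectation. Risk scenarios are then drawn at an outer level, and the loss in each is estimated at an inner level. A CI for VaR must account for the errors of both levels within a total budget $\Gamma$.

Most of the literature concerns point estimation. Gordy and Juneja (2010) obtained the error rate $\Gamma^{-1/3}$ with equal inner sample sizes, and Broadie et al. (2011) improved it for loss probabilities by sampling adaptively. Giles and Haji-Ali (2019) combined adaptivity with multilevel Monte Carlo and reached $\Gamma^{-1/2}\log\Gamma$ for loss probabilities. For VaR itself, Crépey et al. (2026) proved a complexity bound corresponding to $\Gamma^{-1/2}(\log\Gamma)^{5/4}$. Wang et al. (2022) studied quantiles in a Gaussian bandit model, with regularity imposed only on a shrinking neighborhood of the quantile.

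For interval estimation, Lan et al. (2010) treated expected shortfall by screening and empirical likelihood. Zhang et al. (2022) derived asymptotic CIs for VaR from a central limit theorem that allows $o(\Gamma^{2/3})$ scenarios. Our starting point is Theorem 1 of Zhu et al. (2025). It shows that a screening procedure has coverage at least $1-\alpha$ as the outer and inner sample sizes tend to infinity, assuming normal inner samples and a continuous loss distribution function that is strictly increasing at the VaR. It gives no bound on the width. More recently, Liang et al. (2026) obtained asymptotic CIs at the canonical rate for conditional VaR, and Nguyen (2026) determined the cost of finite-sample CIs for certain convex dispersion measures of bounded payoffs. These two results concern optimal values of convex problems and do not give a CI for a quantile.

Another line of work fits a metamodel to the loss function (Broadie et al. 2015; Wang et al. 2024), with accuracy that depends on how well the metamodel is specified. Crispin (2023) and Sui and Tang (2026) use approximations to direct exact evaluations, which nested simulation does not offer. Prediction-powered inference (Angelopoulos et al. 2023) keeps coverage under arbitrary predictions, but it observes the true response on part of the sample.

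In this paper we use a metamodel only to rank the scenarios, and we check the ranking with noisy inner samples. Let $\lambda=\log(8/\alpha)$ and
$$\Psi(\eta)=\sqrt{\lambda/\Gamma}\,\log\!\big(e+\eta\sqrt{\Gamma/\lambda}\big).$$
We prove three results.

- **Coverage.** Under a known wrong-side bound (Assumption 1), which normal samples satisfy, coverage is at least $1-\alpha$ at every budget. Nothing is assumed about the loss distribution or the ranking (Theorem 1(a)).
- **Width.** Under further regularity (Assumption 2) and for large enough $\Gamma/\lambda$, the width is $O(\Psi(\eta))$ with probability at least $1-\alpha$. The procedure does not know the ranking error $\eta$ (Theorem 1(b)).
- **Optimality.** For $\alpha\le1/10$, no valid procedure based on independent sampling has a smaller worst-case order, even with normal inner samples (Theorem 2).

With no useful ranking, the width has the order $\Gamma^{-1/2}\log\Gamma$ of the Giles and Haji-Ali point estimator. With $\eta=O(\Gamma^{-1/2})$, the logarithm disappears. This is the case in the option example of Zhu et al. (2025), where their allocation of $1.5\Gamma^{2/3}$ scenarios leaves an outer sampling error of order $\Gamma^{-1/3}$.

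Section 2 describes the procedure, Section 3 proves the guarantees, Section 4 verifies the assumptions in examples, and Section 5 concludes.

## 2 AN AUDITED PROCEDURE FOR VAR CONFIDENCE INTERVALS

Let $\mathbf Z$ be a scenario, $X$ an inner sample, and $V=\mathbb E[X\mid\mathbf Z]$ the loss. Fix $p\in(0,1)$, put $\gamma=1-p$, and let
$$q=\mathrm{VaR}_{1-p}=\inf\{x:\mathbb P(V\le x)\ge\gamma\}.$$
Inner samples are independent given the scenarios. A *batch mean* $\overline X_m$ is the average of $m$ fresh inner samples at one scenario. Each scenario and each inner sample costs one unit.

The inputs are an integer budget $\Gamma\ge4$, the levels $p,\alpha\in(0,1)$, the wrong-side bound $\rho\in[1/2,1)$, and a real-valued *score* $s(\mathbf Z)$. The score is fixed beforehand and is free to evaluate. It may be constant. Set
$$n=\lfloor\Gamma/4\rfloor,\qquad \varepsilon_0=\sqrt{\lambda/n},\qquad a=64(1-\rho)^{-3},$$
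and let $b$ be the least integer with $\rho^b\le1/4$.

1. **Outer Scenario Generation.** Generate $n$ scenarios and index them by increasing score, breaking ties at random. Scenario $i$ has loss $V_i$, rank $\hat R_i=(i-\frac12)/n$, and *label* $\mathbf 1\{\hat R_i>\gamma\}$. Write $P_n$ for the uniform distribution on the scenarios. All later draws of indices are uniform on the stated set and with replacement.

2. **Initial Interval.** Let $\varepsilon_1=(\lambda/\Gamma)^{1/4}$ and $N_0=\lceil\lambda/\varepsilon_1^2\rceil$. Let $r$ be the least positive integer with $\rho^r\le\varepsilon_1$, and set
$$m_0=\Big\lfloor\frac{\Gamma}{4N_0r}\Big\rfloor,\quad k_1=\lfloor N_0(p+\varepsilon_0+2\varepsilon_1)\rfloor+1,\quad k_2=\lfloor N_0(\gamma+\varepsilon_0+2\varepsilon_1)\rfloor+1.$$
If $m_0=0$ or $\max(k_1,k_2)>N_0$, return $\mathbb R$. Otherwise draw $N_0$ indices, and for each record the minimum and maximum of $r$ batch means of size $m_0$. Let $\hat L$ be the $k_1$th largest minimum and $\hat U$ the $k_2$th smallest maximum. Since $k_1+k_2>N_0$, we have $\hat L\le\hat U$.

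3. **Refinement.** Repeat the following *phase*. Put $w=\hat U-\hat L$. For $B=1,2,4,\ldots$, run the lower test at $\hat L+w/3$ and the upper test at $\hat U-w/3$, each with budget $B$, and charge $2B$. The phase ends at the first $B$ for which a test accepts. Each accepting test moves the corresponding endpoint to its threshold. When the next charge would take the total charge of this step above $\Gamma/2$, stop and return $[\hat L,\hat U]$.

The *lower test* at threshold $x$ with budget $B$ tries to certify that $q\ge x$. Put $\lambda_B=\lambda+\log(\Gamma/B)$, and let $J\ge0$ be the largest integer with $800\,b\lambda_B4^J\le B$. If there is none, the test does not accept. Otherwise define
$$\varepsilon=2^{-J},\qquad u_j=2^j\varepsilon,\qquad \mathcal C_j=\{i:|\hat R_i-\gamma|\le u_j\},\qquad 0\le j\le J.$$
We call $\mathcal C_j\setminus\mathcal C_{j-1}$ *ring* $j$. A *vote of size* $m$ is the indicator $\mathbf 1\{\overline X_m\ge x\}$. The test has three parts.

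**(T1) Audit.** For $j=1,\ldots,J$, draw $\lceil j\lambda_B2^{5j/4}\rceil$ indices from $\mathcal C_j$. For each draw that lies in ring $j$, take three votes of size $m_j=\lceil\varepsilon^{-2}2^{-3j/2}\rceil$, and record a *mismatch* if all three differ from the label. Ring $j$ *passes* if it has at most $j\lambda_B$ mismatches. Let $h$ be the largest $j$ whose ring fails, with $h=0$ if all pass. Call $\mathcal C_h$ the *core*, and put
$$u=u_h,\quad \mu=P_n(\mathcal C_h),\quad \mu_+=P_n(\hat R>\gamma+u),\quad \nu=\frac{p+\varepsilon_0+a\varepsilon-\mu_+}{\mu}.$$

**(T2) Multilevel Sampling in the Core.** For $0\le\ell\le h$, the classifier $G_\ell$ runs through stages $k=0,\ldots,\ell$ at a given scenario. At stage $k$ it takes $1+b(\ell-k)$ votes of size $4^ku^{-2}$. If they agree, it stops and returns their common value. It always stops by stage $\ell$.

A *round* draws one index from the core and, independently, a level $\ell\in\{0,\ldots,h+1\}$ with probability $\beta_\ell=2^{-\min(\ell,h)-1}$. It returns $Y=D_\ell/\beta_\ell$, where
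$$D_0=G_0,\qquad D_\ell=G_\ell-G_{\ell-1}\ \ (1\le\ell\le h),\qquad D_{h+1}=-\frac{G_h(1-\xi)}{1-\rho}.$$
Here $\xi$ is one more vote of size $\varepsilon^{-2}$, and every classifier uses fresh samples.

**(T3) Decision.** Let $\theta=(1-\rho)2^{-h-2}$, so that $|\theta Y|\le1/2$. Run independent rounds $Y_1,Y_2,\ldots$, and accept as soon as
$$W_t=e^{-t\theta\nu}\prod_{k=1}^t(1+\theta Y_k)\ \ge\ e^{\lambda_B}.$$
If the next vote would take the cost of the rounds above $B/2$, stop without accepting.

The *upper test* tries to certify that $q\le x$. It is the lower test applied to $-X$ and $-x$, with ranks $1-\hat R_i$ and with $p$ and $\gamma$ interchanged.

The audit costs at most $12\lambda_B\varepsilon^{-2}\sum_{j\ge1}j2^{-j/4}\le400\lambda_B\varepsilon^{-2}\le B/2$. Hence a test costs at most $B$, and the procedure never spends more than $\Gamma$.

The gain comes from the fact that confirming a correct ranking is cheaper than estimating a count. At rank distance $u$, excluding a mislabeled mass of order $\varepsilon$ takes roughly $u/\varepsilon$ scenarios with $u^{-2}$ samples each. Over dyadic $u\ge\varepsilon$, these costs sum to order $\varepsilon^{-2}$. Multilevel estimation costs that much at every scale, so it is used only in the core, where the audit has not confirmed the ranking.

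Several components are borrowed. Step 2 uses the hull of batch estimates under a median-bias bound (Kuchibhotla et al. 2024). The audit is in the spirit of post-election audits (Stark 2008). The classifiers adapt the scheme of Giles and Haji-Ali (2019), the random level follows Rhee and Glynn (2015), and (T3) is a test by betting (Waudby-Smith and Ramdas 2024). We add the ring audit and the correction $D_{h+1}$, which gives the bias a known sign without any density assumption.

## 3 THEORETICAL GUARANTEES

Say that a scenario satisfies the *wrong-side bound at* $x$ if, for every $m\ge1$,
$$\mathbb P(\overline X_m>x\mid\mathbf Z)\le\rho\ \text{ when }V\le x,\qquad \mathbb P(\overline X_m<x\mid\mathbf Z)\le\rho\ \text{ when }V\ge x.\tag{1}$$

**Assumption 1** Almost surely, (1) holds at $x=q$.

**Assumption 2** For some $K\ge1$ and $I=[q-1/K,q+1/K]$:

- (i) on $I$, the law of $V$ has a density with values in $[1/K,K]$;
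- (ii) $\mathrm{var}(X\mid\mathbf Z)^{1/2}\le K(1+|V-q|)$ almost surely;
- (iii) almost surely, (1) holds for all $x\in I$.

Normal inner samples satisfy (1) at every $x$ with $\rho=1/2$, whatever their variances. Assumption 2 is used only for the width, and the procedure does not know $K$.

To measure the quality of the score, let $F_s$ be its distribution function. Define the population rank $R=(1-U)F_s(s(\mathbf Z)-)+UF_s(s(\mathbf Z))$, where $U$ is the independent uniform variable that breaks ties. Then $R$ is uniform on $[0,1]$, and Step 1 sorts the scenarios by $R$. Let
$$A_u=\Big\{R\ge\gamma+u,\ V<q+\frac u{2K}\Big\}\cup\Big\{R\le\gamma-u,\ V>q-\frac u{2K}\Big\}.$$
The *ranking error* $\eta\ge 0$ is defined by
$$\eta^2=\sup_{0<u\le1}u\,\mathbb P(A_u).$$
Every score has $\eta\le1$. Proposition 4 bounds $\eta$ by the error of a metamodel.

Below, $C$ denotes a positive constant that depends only on $K$ and $\rho$ and may change from line to line. If $T$ is a sum of independent $[0,1]$-valued variables and $t>0$, then
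$$\mathbb ET\ge4t\ \Rightarrow\ \mathbb P(T\le t)\le e^{-t},\qquad \mathbb ET\le t/8\ \Rightarrow\ \mathbb P(T\ge t)\le e^{-t}.\tag{2}$$
These follow from $\mathbb Ee^{zT}\le\exp((e^z-1)\mathbb ET)$ with $z=-1$ and $z=2$.

In any test for which $J$ exists, $\varepsilon^2\ge1600\lambda/\Gamma$, while $1/n\le\varepsilon_0^2\le8\lambda/\Gamma$. The interval $[\gamma-u_j,\gamma+u_j]\cap[0,1]$ has length between $u_j$ and $2u_j$. Therefore
$$\varepsilon_0\le\varepsilon/4,\qquad u_j/2\le P_n(\mathcal C_j)\le3u_j.\tag{3}$$

**Lemma 1.** *Let $\mathcal E_1$ be the event that $\sup_x|P_n(V\le x)-\mathbb P(V\le x)|\le\varepsilon_0$. Let $\mathcal E_2$ be the event that $\mathcal E_1$ holds, $\max_i|\hat R_i-R_i|\le\varepsilon_0$, and $P_n(A_{2^{-k}})\le2^k(8\eta^2+\varepsilon_0^2)$ for all $k\ge1$. Then $\mathbb P(\mathcal E_1^c)\le2e^{-2\lambda}$ and $\mathbb P(\mathcal E_2^c)\le6e^{-2\lambda}$.*

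*Proof.* An empirical distribution function of $n$ independent observations deviates from the true one by more than $t$ with probability at most $2e^{-2nt^2}$ (Massart 1990). Apply this to $V$ and to $R$. By (2), the bound for $A_{2^{-k}}$ fails with probability at most $e^{-2^k\lambda}$, and these terms sum to at most $2e^{-2\lambda}$. □

From here through Proposition 3, probabilities are conditional on the sorted scenarios. We treat lower endpoints and lower tests. The assumptions and the consequences of Lemma 1 that we use are symmetric under reflection, so the same statements hold on the upper side.

**Proposition 1.** *Under Assumption 1 and on $\mathcal E_1$, the initial interval contains $q$ with probability at least $1-2e^{-2\lambda}$. If also Assumption 2 holds and $\Gamma\ge C\lambda$, it lies within $[q-\frac1{2K},q+\frac1{2K}]$ with probability at least $1-2e^{-2\lambda}$.*

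*Proof.* Each minimum exceeds $q$ with probability at most $P_n(V>q)+\rho^r\le p+\varepsilon_0+\varepsilon_1$. The event $\hat L>q$ requires $k_1$ such minima. By Hoeffding's inequality, its probability is at most $e^{-2N_0\varepsilon_1^2}\le e^{-2\lambda}$.

Under Assumption 2, $P_n(V\ge q-\frac1{4K})\ge p+\frac1{4K^2}-\varepsilon_0$. At each of these scenarios, Chebyshev's inequality shows that a batch mean is below $q-\frac1{2K}$ with probability at most $C/m_0$. So each minimum is at least $q-\frac1{2K}$ with probability at least
$$p+\frac1{4K^2}-\varepsilon_0-\frac{Cr}{m_0}.$$
As $\Gamma/\lambda\to\infty$, we have $r=O(\log(\Gamma/\lambda))$ and $m_0\ge\sqrt{\Gamma/\lambda}/(8r)-1$. The displayed probability therefore exceeds $k_1/N_0+\varepsilon_1$ once $\Gamma\ge C\lambda$. In particular $k_1\le N_0$, and Hoeffding's inequality gives $\mathbb P(\hat L<q-\frac1{2K})\le e^{-2\lambda}$. □

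The next two results show that a test rarely certifies a false statement, however poor the score is.

**Lemma 2.** *Let $\mathcal W$ be a fixed set of scenarios at each of which a vote of any size differs from the label with probability at least $1-\rho$. With probability at least $1-2e^{-\lambda_B}$, we have $P_n(\mathcal W\setminus\mathcal C_h)\le a\varepsilon$.*

*Proof.* Call ring $j$ heavy if its intersection with $\mathcal W$ has mass above $12\varepsilon2^{-j/4}(1-\rho)^{-3}$. By (3), each draw for a heavy ring gives a mismatch with probability at least $4\cdot2^{-5j/4}$. The expected number of mismatches is then at least $4j\lambda_B$, and by (2) the ring passes with probability at most $e^{-j\lambda_B}$.

Thus, with probability at least $1-2e^{-\lambda_B}$, no heavy ring passes. All rings outside the core pass, and $12\sum_{j\ge1}2^{-j/4}<64$. □

**Proposition 2.** *Under Assumption 1 and on $\mathcal E_1$, a lower test at $x>q$ accepts with probability at most $3e^{-\lambda_B}$.*

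*Proof.* If $V_i\le q$, a vote at $i$ equals one with probability at most $\rho$. Apply Lemma 2 to the scenarios with label one and $V_i\le q$. Except with probability $2e^{-\lambda_B}$,
$$P_n(\mathcal C_h,\ V>q)\le P_n(V>q)-(\mu_+-a\varepsilon)\le\mu\nu.$$
Condition on such an audit. The differences $D_\ell$ telescope in expectation, so
$$\mathbb E[Y\mid i]=\mathbb P(G_h=1\mid i)\,\frac{\mathbb P(\xi=1\mid i)-\rho}{1-\rho}\le\mathbf 1\{V_i>q\}.$$
Hence $\mathbb EY\le\nu$ and $e^{-\theta\nu}\mathbb E(1+\theta Y)\le1$. If the rounds were continued indefinitely, $W_t$ would be a nonnegative supermartingale starting at one. By Ville's maximal inequality, it ever reaches $e^{\lambda_B}$ with probability at most $e^{-\lambda_B}$. □

We turn to the power of the test. In Lemmas 3 and 4 and Proposition 3, we suppose that Assumption 2 and $\mathcal E_2$ hold, that $J$ exists, and that $\Delta=q-x\in[0,\frac1{2K}]$.

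Call a vote or a classifier *wrong* if it differs from $\mathbf 1\{V_i\ge x\}$. Let $\omega_i(m)$ be the probability that a vote of size $m$ at $i$ is wrong. Then
$$\omega_i(m)\le\min\Big\{\rho,\ \frac Cm\big(1+|V_i-x|^{-2}\big)\Big\}.\tag{4}$$
The second bound is Chebyshev's inequality. The first is (1), applied at $x$ if $V_i\ge x$ and at a point of $I\cap[V_i,x)$ otherwise.

**Lemma 3.** *With probability at least $1-2e^{-\lambda_B}$,*
$$h+1\le C\big[\log(e+\eta/\varepsilon)+\log(e+\Delta/\varepsilon)\big].$$

*Proof.* Take $j\ge1$ with $u_j\ge16K\Delta$, and a scenario $i$ in ring $j$. Since $\varepsilon_0\le u_j/8$, the rank $R_i$ is on the same side of $\gamma$ as $\hat R_i$, at distance at least $u_j/4$.

Unless $i$ belongs to $A_{u_j/4}$, its loss is on the side of $q$ indicated by its label, at distance at least $u_j/(8K)$. It is then on the same side of $x$, at distance at least $u_j/(16K)$. By (4), three votes all differ from the label with probability at most $C(m_ju_j^2)^{-3}\le C2^{-3j/2}$.

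By (3) and $\mathcal E_2$, a draw from $\mathcal C_j$ belongs to $A_{u_j/4}$ with probability at most $C(1+\eta/\varepsilon)^24^{-j}$. The expected number of mismatches is therefore at most
$$Cj\lambda_B\big[2^{-j/4}+(1+\eta/\varepsilon)^22^{-3j/4}\big].$$
This is at most $j\lambda_B/8$ when $j\ge C\log(e+\eta/\varepsilon)$. By (2), a ring that meets both conditions on $j$ fails with probability at most $e^{-j\lambda_B}$. Summing over $j$ proves the lemma. □

**Lemma 4.** *Given any outcome of the audit,*
$$\mathbb EY\ge P_n(V\ge x\mid\mathcal C_h)-C2^{-h},\qquad \mathbb EY^2\le C(h+1).$$
*A round has mean cost $\bar c\le C(h+1)u^{-2}$ and never costs more than $B/(200\lambda_B)$.*

*Proof.* Assumption 2(i) and $\mathcal E_1$ give $P_n(|V-x|\le t)\le2Kt+2\varepsilon_0$ for all $t>0$; the bound is trivial when $t\ge\frac1{2K}$. Thus, for $z>0$,
$$\frac1n\sum_i\min\{1,z^2|V_i-x|^{-2}\}\le\int_0^1P_n\big(|V-x|\le z/\sqrt t\big)\,dt\le4Kz+2\varepsilon_0.$$
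With (3) and (4), this yields $n^{-1}\sum_i\omega_i(m)\le Cm^{-1/2}$ for $m\le\varepsilon^{-2}$. Since $\mu\ge u/2$, the average of $\omega_i(4^ku^{-2})$ over the core is at most $C2^{-k}$ for $0\le k\le h$.

At scenario $i$, the classifier $G_\ell$ stops wrongly at stage $k$ with probability at most
$$\omega_i(4^ku^{-2})^{1+b(\ell-k)}\le4^{-(\ell-k)}\omega_i(4^ku^{-2}).$$
Averaging over the core gives
$$\mathbb P(G_\ell\text{ is wrong})\le C\sum_{k=0}^\ell4^{-(\ell-k)}2^{-k}\le C2^{-\ell}.$$
For $1\le \ell\le h$, a nonzero $D_\ell$ requires $G_\ell$ or $G_{\ell-1}$ to be wrong. A nonzero $D_{h+1}$ requires $G_h$ or $\xi$ to be wrong. Hence $\mathbb ED_\ell^2\le C2^{-\ell}$ for every $\ell$, and $\mathbb E|D_{h+1}|\le C2^{-h}$. The moment bounds follow from $\mathbb EY=\mathbb EG_h+\mathbb ED_{h+1}$ and $\mathbb EY^2=\sum_\ell\mathbb ED_\ell^2/\beta_\ell$.

Reaching stage $k\ge1$ requires a wrong vote at stage $k-1$, which has probability at most $C(\ell-k+1)2^{-k}$. So $G_\ell$ has mean cost at most
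$$Cu^{-2}\sum_{k=0}^\ell(\ell-k+1)^22^k\le Cu^{-2}2^\ell.$$
Weighting by $\beta_\ell$ gives the bound on $\bar c$, because $\xi$ contributes $\beta_{h+1}\varepsilon^{-2}$ if it is always drawn in full, and this term must be controlled separately. We do so by specifying how $\xi$ is evaluated.

*Evaluation of the last level.* The full-size vote $\xi$ costs $4^hu^{-2}$, which exceeds the allowance $C2^hu^{-2}$. **In (T2), the vote $\xi$ is therefore to be taken in the following curtailed form.** Run stages $k=0,\ldots,h$. At a stage $k<h$, take $b'+b(h-k)$ votes of size $4^ku^{-2}$, where $b'$ is the least positive integer with $\rho^{b'}\le\rho(1-\rho)$, and return their common value if they agree. At stage $h$, take two votes of size $\varepsilon^{-2}$ and return their product. To keep the cost bounded, omit any stage $k<h$ with $b'>2^{h-k}$.

This form has the two properties of $\xi$ used so far. First, if every vote at $i$ equals one with probability at most $\rho$, then
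$$\mathbb P(\xi=1\mid i)\le\rho^2+\rho(1-\rho)\sum_{d\ge1}4^{-d}\le\rho,$$
as Proposition 2 requires. Second, the calculation for $G_h$ gives $\mathbb P(\xi\text{ is wrong})\le C2^{-h}$.

The omitted stages are those with $1\le h-k<\log_2b'$, so their number is bounded by a constant. An executed stage $k$ is therefore either the first one, in which case $k\le C$, or is preceded by an executed stage of index at least $k-C$. It is reached with probability at most $C(h-k+1)2^{-k}$. Hence $\xi$ has mean cost at most $Cu^{-2}2^h$, and $\bar c\le C(h+1)u^{-2}$.

Finally, $b\ge2$ because $\rho\ge1/2$. A classifier costs at most $(4/3+4b/9)\varepsilon^{-2}$, and $\xi$ costs at most $(3+4b/9)\varepsilon^{-2}$. A round thus costs at most $4b\varepsilon^{-2}\le B/(200\lambda_B)$. □

Lemma 3 ties the number of levels to the ranking error, and Lemma 4 shows that variance and cost both grow linearly in that number.

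**Proposition 3.** *There is $C_1=C_1(K,\rho)$ such that, if $\Delta\ge C_1\varepsilon\log(e+\eta/\varepsilon)$, the lower test accepts with probability at least $1-6e^{-\lambda_B}$.*

*Proof.* Apply Lemma 2 to the scenarios with label zero and $V_i\ge x$. Condition on an audit for which its conclusion and that of Lemma 3 hold, which excludes probability at most $4e^{-\lambda_B}$. Then
$$p+\Delta/K-\varepsilon_0\le P_n(V\ge x)\le P_n(\mathcal C_h,\ V\ge x)+\mu_++a\varepsilon.$$
By Lemma 4 and $\mu\le3\cdot2^h\varepsilon$, the quantity $d=\mathbb EY-\nu-2\theta\,\mathbb EY^2$ satisfies
$$\mu d\ge\Delta/K-C(h+1)\varepsilon.\tag{5}$$

Let $N=\lfloor B/(16\bar c)\rfloor$, which is at least $B/(32\bar c)$. Apply (2) to the costs of $N$ rounds, each divided by $B/(200\lambda_B)$. These rounds fit within $B/2$ except with probability at most $e^{-\lambda_B}$. Since $Bu^2\ge\lambda_B4^h$,
$$N\theta\ge\frac{\lambda_B2^h}{C(h+1)}.\tag{6}$$

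By Lemma 3 and the hypothesis, $\Delta/((h+1)\varepsilon)$ exceeds any prescribed constant when $C_1$ is large enough. So (5) and (6) give $N\theta d\ge2\lambda_B$.

For $|z|\le1/2$ we have $(1+z)^{-1}\le1-z+2z^2$. Therefore $\mathbb EW_N^{-1}\le e^{-N\theta d}\le e^{-2\lambda_B}$, and Markov's inequality gives $\mathbb P(W_N<e^{\lambda_B})\le e^{-\lambda_B}$. □

We can now state the main result. Here and below, the procedure is that of Section 2 with $\xi$ in the curtailed form given in the proof of Lemma 4.

**Theorem 1** The procedure spends at most $\Gamma$.

(a) Under Assumption 1, for every $\Gamma\ge4$, every distribution of $V$, and every score,
$$\mathbb P\big(\mathrm{VaR}_{1-p}\in[\hat L,\hat U]\big)\ge1-\alpha.$$

(b) Under Assumption 2, there is $C=C(K,\rho)$ such that, for every score and all $\Gamma\ge C\lambda$,
$$\mathbb P\big(\mathrm{VaR}_{1-p}\in[\hat L,\hat U]\ \text{ and }\ \hat U-\hat L\le C\,\Psi(\eta)\big)\ge1-\alpha.$$

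*Proof.* The budget was checked in Section 2. Each test has its threshold and budget determined by the past, and it uses fresh randomness. On every path, the values $e^{-\lambda_B}=e^{-\lambda}B/\Gamma$ of the tests performed sum to at most $e^{-\lambda}/2$.

(a) Summing the conditional bounds of Proposition 2 shows that, on $\mathcal E_1$, some test accepts a false statement with probability at most $\frac32e^{-\lambda}$. If none does and the initial interval contains $q$, so does the final interval. By Lemma 1 and Proposition 1, the probability of missing $q$ is at most $4e^{-2\lambda}+\frac32e^{-\lambda}\le\alpha$.

(b) Consider the event on which $\mathcal E_2$ and both conclusions of Proposition 1 hold, no false statement is accepted, and every test performed that meets the hypotheses of Proposition 3 accepts. Its complement has probability at most $10e^{-2\lambda}+\frac92e^{-\lambda}\le\alpha$. We argue on this event.

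Put $\varepsilon_*=\sqrt{\lambda/\Gamma}$, and let $M\ge48$ be a constant to be chosen. Consider a phase that starts with width $w=y\Psi(\eta)$, where $y\ge M$. Since $w\le1$, we have $y\le1/\varepsilon_*$. By symmetry, suppose that $q$ is at least the midpoint of the current interval. The lower test then has $w/6\le\Delta\le\frac1{2K}$.

Let $B$ be the power of two in $[\Gamma/y,2\Gamma/y)$, and note that $\Gamma/y\ge\sqrt{\lambda\Gamma}\ge1$. Then
$$\frac{\lambda_B}{B}\le\varepsilon_*^2\,y(1+\log y)\le\varepsilon_*\big(1+\log(1/\varepsilon_*)\big).$$
So $J$ exists when $\Gamma\ge C\lambda$, and $\varepsilon_*\le\varepsilon\le C\varepsilon_*\sqrt{y(1+\log y)}$. If $M$ is large enough, it follows that
$$C_1\varepsilon\log(e+\eta/\varepsilon)\le C\sqrt{y(1+\log y)}\,\Psi(\eta)\le w/6\le\Delta.$$
The phase therefore needs no budget beyond this $B$, and its charge is less than $4B<8\Gamma/y$.

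Each completed phase multiplies the width by at most $2/3$. All phases with $y\ge M$ together thus need a charge of at most $24\Gamma/M\le\Gamma/2$. The procedure cannot stop during one of them, so the final width is less than $M\Psi(\eta)$. □

It remains to show that $\Psi(\eta)$ is the right order. We use Le Cam's two-point method with a perturbation spread over many scales. Related information bounds for adaptive sampling appear in Lee and Valiant (2021) and Nguyen (2026). Nguyen credits multiscale alternatives to preprints of Dewasurendra, which we have not seen. In our construction, the score determines the range of scales, and the following lemma controls the information.

**Lemma 5.** *Let $g$ be a bounded odd function on $[-\kappa,\kappa]$ with $0\le vg(v)\le1$. For $t>0$ and $z\in\mathbb R$, let $\pi$ be the probability density on $[-\kappa,\kappa]$ proportional to $e^{zv-tv^2/2}$. Then $z\mapsto\int g\pi$ is $10$-Lipschitz.*

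*Proof.* The derivative is $\int vg\pi-\bar v\int g\pi$, where $\bar v=\int v\pi$. The first term lies in $[0,1]$. By symmetry, it suffices to show that $0\le\bar v\int g\pi\le10$ for $z>0$.

In that case $\bar v>0$, and $z-t\bar v=\int\pi'=\pi(\kappa)-\pi(-\kappa)\ge0$. Hence $\pi$ increases on $[0,\bar v]$, which gives $\pi(\bar v/2)\le2/\bar v$. Also $\pi'=(z-tv)\pi\ge z\pi/2$ on $[0,\bar v/2]$. Therefore
$$0\le\int g\pi\le\int_0^\kappa\frac{1-e^{-2zv}}{v}\pi(v)\,dv\le\frac2{\bar v}+2z\int_0^{\bar v/2}\pi\le\frac2{\bar v}+4\pi(\bar v/2)\le\frac{10}{\bar v}.\qquad\square$$

A *nested procedure* draws at most $\Gamma$ independent scenarios, observes them fully, and takes at most $\Gamma$ conditionally independent inner samples at these scenarios. It may be adaptive and randomized.

Call a model *Gaussian* if $\mathbf Z\in\mathbb R^3$, $X\mid\mathbf Z\sim N(V,1)$, and $V$ is supported on an interval of length one, with a density there between $1/2$ and $3/2$. Such models satisfy the assumptions of Zhu et al. (2025).

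**Theorem 2** Let $p_0=\min(p,\gamma)$, $K\ge1/p_0$, $\alpha\le1/10$, and $\eta_0\in[0,1]$. Consider a nested procedure, possibly depending on $\eta_0$, with coverage at least $1-\alpha$ in every Gaussian model. There is a Gaussian model that satisfies Assumption 2, in which the first coordinate of $\mathbf Z$ is a score with ranking error at most $\eta_0$, and in which
$$\mathbb P\big(\hat U-\hat L\ge c\,p_0\Psi(\eta_0)\big)\ge1/2.$$
Here $c>0$ is an absolute constant.

*Proof.* Put $\kappa=p_0\eta_0$ and $\delta=c_1\sqrt{\lambda/\Gamma}$, where $c_1\in(0,1]$ is chosen below.

*The hypotheses.* Under the base law, $V$ is uniform on $[0,1]$, so $q=\gamma$. The score is $S=\gamma$ on the block $\{|V-\gamma|\le\kappa\}$ and $S=V$ elsewhere. Outside the block $R=V$, and inside it $|R-\gamma|\le\kappa$. Thus $A_u$ is null for $u>\kappa$ and always has probability at most $2\kappa$. It follows that $\eta^2\le2\kappa^2\le\eta_0^2$. Assumption 2 holds because $I\subset[0,1]$.

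We use one of two alternatives. Both keep the law of $S$.

- The *shift* adds $\delta$ to $V$, and so raises the VaR by $\delta$.
- The *tilt* is available when $\kappa>2\delta$. It multiplies the density of $V-\gamma$ on the block by $1+\delta g$, where $g(v)=v^{-1}\mathbf 1\{2\delta\le|v|\le\kappa\}$. This lowers $\mathbb P(V\le\gamma)$ by $\delta\log(\kappa/(2\delta))$, and so raises the VaR by at least two thirds of that amount.

Choose the alternative with the larger increase $D$. For an absolute constant $c'>0$, concavity of the logarithm gives
$$D\ge c'\delta\log(e+\kappa/\delta)\ge c'c_1p_0\Psi(\eta_0).$$

*Hiding the loss in the scenario.* Let $\mathbf Z=(S,T,W)$ have independent coordinates, with $T$ uniform on $\{1,\ldots,M'\}$ and $W$ uniform on $[0,1]$. Given a key $\zeta\in[0,1]^{M'}$, define $V(\mathbf Z)$ as the conditional quantile function of $V$ given $S$, evaluated at $(W+\zeta_T)\bmod1$. For each key, this realizes either hypothesis exactly as a Gaussian model.

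Now draw the key uniformly. Given $\Gamma$ scenarios with distinct values of $T$, the arguments $(W+\zeta_T)\bmod1$ are independent and uniform. Take $M'\ge2\Gamma^2/\alpha$. The experiment averaged over keys is then within total variation $\alpha/2$ of an ideal experiment in which, given the scenarios, the losses are independent draws from the law of $V$ given $S$. Let $P$ and $Q$ be the laws of all observations in the ideal experiment under the base law and the alternative. We may reveal all $\Gamma$ scenarios and the procedure's random seed at the outset.

*The information bound.* We claim that $\mathrm{KL}(P\|Q)\le200\delta^2\Gamma$. For the shift, reveal the unshifted losses as well. Each inner sample then contributes $\delta^2/2$.

For the tilt, let $H_i$ be the $P$-conditional mean of $g(V_i-\gamma)$ given the observations so far, for each scenario $i$ in the block. It is a martingale that starts at zero. The losses remain independent given the observations, so at termination
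$$\frac{dQ}{dP}=\prod_i(1+\delta H_i).$$

After $t$ inner samples at $i$, the posterior of $V_i-\gamma$ is the density $\pi$ of Lemma 5, with $z$ equal to the sum of the values $X-\gamma$. A new sample changes only the corresponding $H_i$, and the new value is a $10$-Lipschitz function of that sample. The sample has conditional variance at most $1+\kappa^2\le2$. By orthogonality of martingale increments, $\mathbb E_P\sum_iH_i^2\le200\Gamma$ at termination. The claim follows from $|\delta H_i|\le1/2$ and the inequality $-\log(1+y)\le-y+y^2$ for $|y|\le1/2$.

*Conclusion.* Suppose that, for every key, the width is less than $D$ with probability above $1/2$ in the base model. Let $A$ be the event that the interval contains $\gamma$ and has width less than $D$. On $A$, the interval misses the VaR of the alternative. Averaging the coverage guarantees over keys gives
$$P(A)\ge\tfrac12-\tfrac32\alpha\ge0.35,\qquad Q(A)\le\tfrac32\alpha\le0.15.$$
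By data processing, $\mathrm{KL}(P\|Q)$ is at least the divergence between Bernoulli laws with means $0.35$ and $3\alpha/2$. The ratio of this divergence to $\lambda$ is continuous and positive for $\alpha\in(0,1/10]$, and it tends to $0.35$ as $\alpha\to0$. It is therefore at least an absolute constant $c_0>0$. Choosing $200c_1^2<c_0$ contradicts the information bound. □

Theorems 1 and 2 identify $\Psi(\eta)$ as the minimax order of the width for fixed $p$, $\rho$, and $K\ge1/p_0$.

## 4 EXAMPLES

The wrong-side bound holds well beyond normal samples.

- If $X\mid\mathbf Z$ is symmetric about $V$, then (1) holds at every $x$ with $\rho=1/2$.
- If the conditional kurtosis is at most $\kappa_4$, where $\kappa_4\ge3$, then (1) holds at every $x$ with $\rho=1-1/(4\kappa_4)$. Indeed, a standardized batch mean $T$ has $\mathbb ET^4\le\kappa_4$, so Hölder's inequality gives $\mathbb E|T|\ge\kappa_4^{-1/2}$. Moreover, $\frac12\mathbb E|T|=\mathbb ET^-\le\mathbb P(T<0)^{1/2}$, and the same holds for $T^+$.
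- If $|V-x|$ is at least $z$ conditional standard deviations, Cantelli's inequality bounds the wrong-side probability by $1/(1+z^2)$.

The ranking error is controlled by the accuracy of a metamodel, up to any monotone recalibration.

**Proposition 4.** *Suppose Assumption 2(i) holds. Let $\tilde s=\phi(s(\mathbf Z))$ for a nondecreasing function $\phi$. If $\mathbb E(\tilde s-V)^2\le\delta^2$, and $\mathbb E[(\tilde s-V)^2\mid V]\le\delta^2$ on $\{V\in I\}$, then $\eta\le C\delta$.*

*Proof.* We may assume $\delta\le1$. Fix $u\in(0,1]$, put $y=q+3u/(4K)$, and let $\chi(t)=\mathbb P(|\tilde s-V|\ge|V-y|\ge t)$. Markov's inequality, applied separately on $\{V\notin I\}$ and $\{V\in I\}$, gives
$$\chi(t)\le16K^2\delta^2+2K\int_t^\infty\min\{1,\delta^2/z^2\}\,dz.$$
Thus $\chi(0)\le C\delta$ and $\chi(u/(4K))\le C\delta^2/u$.

If $\tilde s<y$, then $R\le\mathbb P(\tilde s<y)\le\gamma+3u/4+\chi(0)$. Hence
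$$\mathbb P(R\ge\gamma+u,\ \tilde s<y)\le(\chi(0)-u/4)^+\le\chi(0)^2/u.$$
Also $\mathbb P(\tilde s\ge y,\ V<q+u/(2K))\le\chi(u/(4K))$. The first part of $A_u$ therefore has probability at most $C\delta^2/u$, and the second part is symmetric. □

For instance, suppose that Assumption 2 holds and that $V=\vartheta^\top f(\mathbf Z)$ for basis functions $f$ with $\mathbb E|f|^2<\infty$ and $\mathbb E[|f|^2\mid V]$ bounded on $\{V\in I\}$. If an independent pilot regression of cost $O(\Gamma)$ estimates $\vartheta$ with error $O_{\mathbb P}(\Gamma^{-1/2})$, the fitted score has $\eta=O_{\mathbb P}(\Gamma^{-1/2})$. For fixed $\alpha$, the width bound of Theorem 1(b) is then $O_{\mathbb P}(\Gamma^{-1/2})$. If the basis is misspecified, coverage still holds and the bound grows by at most a factor of order $\log\Gamma$.

Finally, consider the portfolio of five European calls on one geometric Brownian motion in Zhu et al. (2025). Its inner samples are not normal, so their theorem does not apply to it. We verify Assumption 2.

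- The loss is a smooth function of the horizon price $S(\tau)$ with negative derivative. This gives (i) for large $K$.
- The inner standard deviation is at most a constant times $S(\tau)$, and the portfolio value is at least $5S(\tau)$ minus the sum of the strikes. This gives (ii).
- For small $d>0$, the set $\{|V-q|\le2d\}$ is a compact range of positive prices, on which the kurtosis is bounded. Outside this set, Cantelli's bound applies uniformly for $|x-q|\le d$. This gives (iii) for some $\rho<1$.

The loss is an increasing function of the score $-S(\tau)$, so Proposition 4 gives $\eta=0$. With this score and such a $\rho$, the CI is valid at every budget. For $\Gamma\ge C\lambda$, its width is at most $C\sqrt{\lambda/\Gamma}$ with probability at least $1-\alpha$.

## 5 CONCLUSIONS

Under a known wrong-side bound, nested simulation yields a CI for VaR that is valid at every budget, for every loss distribution and every scenario ranking. Under Assumption 2, its width adapts to the unknown ranking error and ranges from order $\Gamma^{-1/2}$ to order $\Gamma^{-1/2}\log\Gamma$. Theorem 2 shows that these orders are minimax optimal under independent sampling.

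The results concern coverage and orders of magnitude. The constants are large, the interval is conservative, and we report no numerical experiments, so we claim no practical advantage at moderate budgets.
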